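# LIMIT LAWS FOR THE ISE-OPTIMAL AND CROSS-VALIDATION BANDWIDTHS UNDER DEPENDENCE OF ANY RANGE

Claude

*Autonomous unpublished manuscript*

> We study kernel density estimation from a smooth monotone function of a stationary Gaussian sequence. Assuming only that the correlations tend to zero, we obtain a joint stochastic expansion of the bandwidth minimizing integrated squared error (ISE) and the cross-validation bandwidth, the latter with leave-out number $o(n^{1/2})$. Let $\gamma_n$ be the sum of the absolute correlations up to lag $n$. Claeskens and Hall (2002) treated $\gamma_n=O(n^{1/5-\varepsilon})$, and stated that long memory inflates the variance of the cross-validation bandwidth and makes its limiting correlation with the ISE-optimal bandwidth $-1$. We show that both statements are incorrect: the cross-validation bandwidth keeps its independent-data limit law whenever $\gamma_n=o(n^{4/5})$. For ultimately nonnegative, nonsummable correlations, and under nondegeneracy conditions on the marginal density, this threshold is sharp, and we find the limit laws of both bandwidths at every strength of dependence. In that setting, if $\gamma_n/n^{1/5}\to\infty$, the ISE-optimal bandwidth has one of two different orders of magnitude, each with limiting probability $\frac12$, and cross-validation fails to attain the minimal ISE. Provided the Gaussian sample mean is rate-efficient, no selector approximates the ISE-optimal bandwidth at a better local minimax rate than cross-validation.

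*Key words and phrases.* Bandwidth, cross-validation, Gaussian process, integrated squared error, long-range dependence, $U$-statistic.

## 1. Introduction

Two random bandwidths are basic to kernel density estimation. One, $\hat h^{\rm opt}$, minimizes ISE for the sample at hand. The other, $\hat h^{\rm cv}$, is chosen by least-squares cross-validation. For independent data both are asymptotic to a deterministic bandwidth $h_0\asymp n^{-1/5}$, with asymptotically Normal relative errors of order $n^{-1/10}$ [Hall and Marron (1987a), Scott and Terrell (1987)]. The ratio of the resulting ISEs tends to 1 [Stone (1984)]. First-order properties of cross-validation under dependence were studied by Hart and Vieu (1990) for mixing sequences, by Hall, Lahiri and Truong (1995) for functions of Gaussian processes, and by Kulik and Lorek (2011) for regression with long memory.

The only limit laws we know for these bandwidths under long-range dependence are those of Claeskens and Hall (2002), referred to below as CH. They discovered that the fluctuations of $\hat h^{\rm opt}$ grow as soon as the sum $\gamma_n$ of the absolute correlations diverges. Their theorems require $\gamma_n=O(n^{1/5-\varepsilon})$, and give only a degenerate long-memory limit for symmetric densities, including the Normal. They also state that $\hat h^{\rm cv}$ fluctuates as much as $\hat h^{\rm opt}$, in the opposite direction.

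Working in the same model, we remove the restriction on $\gamma_n$, obtain limit laws for symmetric densities, and correct the account of cross-validation. Suppose, for illustration, that the correlations are asymptotic to a positive multiple of $i^{-\alpha}$, and that the constants $c_2$ and $c_4$ of Section 2.1 are nonzero. Our theorems then give limit distributions on the following scales. Only the first two rows fall within the range of CH.

| Range | ISE-optimal bandwidth | Order of $\hat h^{\rm cv}/h_0-1$ |
|---|---|---|
| $\alpha>1$ | $\hat h^{\rm opt}/h_0-1$ of order $n^{-1/10}$ | $n^{-1/10}$ |
| $4/5<\alpha<1$ | $\hat h^{\rm opt}/h_0-1$ of order $n^{2/5-\alpha/2}$ | $n^{-1/10}$ |
| $\alpha=4/5$ | $\hat h^{\rm opt}/h_0$ has a random limit | $n^{-1/10}$ |
| $1/5<\alpha<4/5$ | $\hat h^{\rm opt}$ of order $n^{-\alpha/4}$ or $n^{\alpha/6-1/3}$, at random | $n^{-1/10}$ |
| $0<\alpha\le1/5$ | as in the previous row | $n^{-\alpha/2}$ |

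The difference between the two columns has a simple source. Near $h_0$, both criteria carry noise of order $n^{-9/10}$ from pairs of nearly equal observations. ISE also contains the product of the bias and the stochastic error, of order $h^2(\gamma_n/n)^{1/2}$. Cross-validation depends on the kernel $K$ essentially through $K*K-2K$, whose second moment is zero, so its corresponding term has order $h^4(\gamma_n/n)^{1/2}$. The former term overtakes the noise when $\gamma_n\to\infty$, and the latter only when $\gamma_n$ passes $n^{4/5}$.

The main technical step is to show that the noise is asymptotically Normal, and independent of the terms that carry the long memory, however slowly the correlations decay. Several ingredients are borrowed. Expansion of joint densities in the correlations is used by CH, and reduction to leading Hermite terms goes back to Taqqu (1975) and Dehling and Taqqu (1989). Computing moments by counting graphs is standard for independent data; see Jammalamadaka and Janson (1986). We raise the order of a kernel in the manner of Schucany and Sommers (1977). Our independence argument is a Gaussian version of the idea of noise sensitivity [Benjamini, Kalai and Schramm (1999)].

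## 2. Main results

### 2.1. Model and notation

Let $X_i=a(Y_i)$, where $\{Y_i\}$ is stationary and Gaussian with zero mean, unit variance and correlations $r_i$. Let $f$ be the density of $X_i$, and write $W_h(x)=h^{-1}W(x/h)$ for any kernel $W$. Put $\hat f_h(x)=n^{-1}\sum_{i\le n}K_h(x-X_i)$ and

$$\widehat M(h)=\int(\hat f_h-f)^2,\qquad {\rm CV}(h)=\int\hat f_h^2-\frac2{N_\ell}\sum_{|i-j|>\ell}K_h(X_i-X_j),$$

where $N_\ell=(n-\ell)(n-\ell-1)$. Let $\hat h^{\rm opt}$ and $\hat h^{\rm cv}$ be any measurable minimizers of these criteria over all $h>0$. The following conditions are assumed throughout.

(C1) $r_i\to0$ as $i\to\infty$.

(C2) $a$ is a $C^\infty$ diffeomorphism of $\mathbb R$ onto an open interval, and $b=a^{-1}$ satisfies $|b'|^{-1}+|b^{(j)}|\le C(j,\varepsilon)\exp(\varepsilon b^2)$ for all $j\ge1$ and $\varepsilon>0$.

(C3) $K$ is a symmetric, compactly supported, twice continuously differentiable probability density, and $0\le\ell=o(n^{1/2})$.

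Condition (C2) is that of CH. Their range of leave-out numbers, $\ell=O(n^{1-\varepsilon})$, is wider than ours, and we make no claim about larger $\ell$.

Put $\psi=bf$, extended by zero outside the range of $a$, and

$$\kappa=\int K^2,\quad \mu_2=\int x^2K,\quad I_j=\int(f^{(j)})^2,\quad J_j=\int(\psi^{(j)})^2,\quad c_j=\int f^{(j)}\psi,$$

$$h_0=\{\kappa/(n\mu_2^2I_2)\}^{1/5},\qquad \beta_n=\kappa/(nh_0)=\mu_2^2I_2h_0^4.$$

If $a$ is odd then $c_2=c_4=0$. For lognormal data, $\psi=-(xf)'$, so that $c_2=\frac32I_1$ and $c_4=-\frac52I_2$ are both nonzero.

Let $\bar Y=n^{-1}\sum_{i\le n}Y_i$. We measure dependence by

$$\gamma_n=\sum_{|i|<n}|r_i|,\quad \delta_n=\frac{\gamma_n}n,\quad \eta_n^2=\frac1n\sum_{|i|<n}r_i^2,\quad e_n=\delta_n^{1/2}\eta_n,\quad v_n={\rm var}(\bar Y).$$

Note that $n^{-1}\le\eta_n^2\le\delta_n\to0$ and $\delta_n^2\le2\eta_n^2$. Some results use the long-memory condition

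(L) $r_i\ge0$ for all large $i$, and $\gamma_n\to\infty$.

Under (L), as shown in Section 3.1,

$$v_n\asymp\delta_n,\qquad \eta_n^2=o(v_n),\qquad e_n=o(v_n).\tag{2.1}$$

### 2.2. Expansion of the two bandwidths

Write $L(g)=n^{-1}\sum_i\{g(X_i)-\int gf\}$, and define

$$\Theta_n=\frac{2\{L(f'')-J_1\bar Y^2\}}{\mu_2I_2},\qquad \Xi_n=\frac{2L(f^{(4)})+J_2\bar Y^2}{I_2},$$

$$\lambda_2(u)=u^{-3}-u^2,\qquad \lambda_4(u)=u^{-5}-1.$$

Both $\lambda_2$ and $\lambda_4$ are strictly decreasing on $(0,\infty)$, and vanish at 1 with slope $-5$. Put $W^\dagger=-(xW)'$, $A=(K*K)^\dagger$, $B=A-2K^\dagger$ and

$$\Sigma=\frac{2I_0}{\kappa^2}\begin{pmatrix}\int A^2&\int AB\\ \int AB&\int B^2\end{pmatrix}.$$

Say that a sequence $V_n$ of real functions of $Y_1,\dots,Y_n$ has *low degree* if, for each $\varepsilon>0$, there are polynomials $V_n'$ in these variables, with degrees and second moments bounded in $n$, such that $\limsup E(V_n-V_n')^2\le\varepsilon$.

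**THEOREM 2.1.** *Assume* (C1)–(C3). *With probability tending to* 1 *both minimizers exist, and*

$$\lambda_2(\hat h^{\rm opt}/h_0)=h_0^{1/2}\{S_{n1}+o_p(1)\}+h_0^{-2}\big[\Theta_n\{1+o_p(1)\}+O_p(e_n)\big],\tag{2.2}$$

$$\lambda_4(\hat h^{\rm cv}/h_0)=h_0^{1/2}\{S_{n2}+o_p(1)\}+\Xi_n\{1+o_p(1)\}+O_p(e_n).\tag{2.3}$$

*Here $S_n=(S_{n1},S_{n2})^T$ converges in distribution to $N(0,\Sigma)$. Moreover, for every $s\in\mathbb R^2$ and every sequence $V_n$ of low degree,*

$$E\exp(is^TS_n+iV_n)-\exp(-\tfrac12s^T\Sigma s)\,E\exp(iV_n)\to0.\tag{2.4}$$

No rate of decay or sign condition is imposed on the correlations. Note that (2.2) remains informative when $\hat h^{\rm opt}/h_0$ is far from 1. By (2.3), $\hat h^{\rm cv}/h_0\to1$ in probability. Our results therefore also apply when CV is minimized over a range $[C_1h_0,C_2h_0]$ with $C_1<1<C_2$, as in CH.

### 2.3. The ISE-optimal bandwidth

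When $c_2\neq0$, put

$$t_n=\frac{2|c_2|v_n^{1/2}}{\mu_2I_2h_0^2},\qquad Z_n={\rm sgn}(c_2)\,\frac{\bar Y}{v_n^{1/2}}.$$

The variable $Z_n$ is exactly standard Normal, and under (L), $t_n^2\asymp\gamma_n/n^{1/5}$.

For part (iii) below we use the following result [Bai and Taqqu (2013), Theorem 3.3, extending Taqqu (1975) and Dobrushin and Major (1979)]. If $r_i=i^{-\alpha}\mathcal L(i)$, with $0<\alpha<\frac12$ and $\mathcal L$ slowly varying, then

$$\Big(r_n^{-1/2}\bar Y,\ (nr_n)^{-1}\sum_{i\le n}(Y_i^2-1)\Big)\to(\xi_1,\xi_2)\quad\text{in distribution},\tag{2.5}$$

where $\xi_1$ is Normal and $\xi_2$ has a Rosenblatt law.

**THEOREM 2.2.** *Assume* (C1)–(C3).

(i) *Suppose that $\sum|r_i|<\infty$, or that $c_2=0$ and $\sum r_i^2<\infty$. Put $\sigma^2=\sum_{i\in\mathbb Z}{\rm cov}\{f''(X_0),f''(X_i)\}$. Then, in distribution,*

$$5h_0^{-1/2}\Big(\frac{\hat h^{\rm opt}}{h_0}-1,\ \frac{\hat h^{\rm cv}}{h_0}-1\Big)\to N\Big(0,\ \Sigma+{\rm diag}\Big\{\frac{4\sigma^2}{\kappa I_2},0\Big\}\Big).$$

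(ii) *If* (L) *holds and $c_2\ne0$, then*

$$\lambda_2(\hat h^{\rm opt}/h_0)=t_n\{Z_n+o_p(1)\}.\tag{2.6}$$

(iii) *If $c_2=0$ and the correlations are as in* (2.5), *then, with $c^*=E\{f''(X_1)(Y_1^2-1)\}$,*

$$h_0^2r_n^{-1}\lambda_2(\hat h^{\rm opt}/h_0)\to(c^*\xi_2-2J_1\xi_1^2)/(\mu_2I_2)\quad\text{in distribution}.$$

Result (2.6) covers three regimes. If $t_n\to0$, then $5t_n^{-1}(\hat h^{\rm opt}/h_0-1)\to N(0,1)$, which is the rate found by CH. If $t_n\to t\in(0,\infty)$, then $\hat h^{\rm opt}/h_0\to\lambda_2^{-1}(tZ)$, with $Z$ standard Normal. If $t_n\to\infty$, then

$$\frac{\hat h^{\rm opt}}{h_0}=\{1+o_p(1)\}\times\begin{cases}(t_nZ_n)^{-1/3},&Z_n>0,\\ (t_n|Z_n|)^{1/2},&Z_n<0.\end{cases}$$

In the last regime the sign of $\bar Y$ determines the order of magnitude of the best bandwidth.

Parts (i) and (iii) address the degenerate case left open by CH. There the rate $n^{-1/10}$ persists for all square-summable correlations. For standard Normal data the limit in (iii) is $(\xi_2-2\xi_1^2)/\mu_2$. Similar combinations arise for $U$-statistics with fixed kernels; see Lévy-Leduc et al. (2011).

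### 2.4. The cross-validation bandwidth

**THEOREM 2.3.** *Assume* (C1)–(C3).

(i) *If $\gamma_n=o(n^{4/5})$, then*

$$5h_0^{-1/2}(\hat h^{\rm cv}/h_0-1)\to N(0,\Sigma_{22})\quad\text{in distribution},\tag{2.7}$$

*exactly as for independent data. If also* (L) *holds and $c_2\neq0$, then the left-hand side is asymptotically independent of $t_n^{-1}\lambda_2(\hat h^{\rm opt}/h_0)$.*

(ii) *If* (L) *holds and $c_4\ne0$, then*

$$5\,(h_0\Sigma_{22}+4c_4^2v_n/I_2^2)^{-1/2}(\hat h^{\rm cv}/h_0-1)\to N(0,1)\quad\text{in distribution}.$$

*In this case* (2.7) *holds if and only if $\gamma_n=o(n^{4/5})$.*

This contradicts the long-memory part of Theorem 2.4 of CH. Take $\ell$ fixed, assume (L) with $\gamma_n=O(n^{1/5-\varepsilon})$, and let $c_2\neq0$, which is their nondegenerate case. By CH (2.12) and (2.13), the bandwidth minimizing mean ISE is $h_0\{1+O(n^{-2/5})\}$, so it may replace $h_0$ as the centering. According to CH (2.21), the relative error of $\hat h^{\rm cv}$ has exact order $n^{-1/10}\gamma_n^{1/2}$; by (2.7) it has order $n^{-1/10}$. According to CH (2.23), the limiting correlation of the two bandwidths is $-1$; by part (i) they are asymptotically independent.

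The error can be located. In the notation of CH, ${\rm CV}+I_0=\widehat M+2\widehat D$, and their Section 3.4 uses $\widehat D'\approx-\widehat M'$. The correct relation is $2\widehat D'\approx-\widehat M'$, as the constants in their (3.16) and (3.19) also indicate. The leading long-memory terms therefore cancel.

### 2.5. The attained integrated squared error

Put $\rho^2=c_2^2/(I_2J_0)$, which is at most 1 by the Cauchy–Schwarz inequality, and

$$\Delta(z)=\tfrac54+\tfrac12z-\min_{u>0}\big(u^{-1}+\tfrac14u^4+\tfrac12zu^2\big).$$

The minimum is at $u=\lambda_2^{-1}(z)$. Hence $\Delta(z)>0$ for $z\neq0$, and $\Delta(z)$ is asymptotic to $z^2/10$, $z/2$ and $z^2/4$ as $z\to0$, $+\infty$ and $-\infty$, respectively.

**THEOREM 2.4.** *Assume* (C1)–(C3), (L) *and $c_2\ne0$. Let $\tilde h=\hat h^{\rm cv}$, or let $\tilde h$ be any other bandwidth with $\tilde h/h_0-1=o_p\{\min(1,t_n)\}$. Then*

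$$\widehat M(\tilde h)-\widehat M(\hat h^{\rm opt})=\beta_n\Delta(t_nZ_n)\{1+o_p(1)\},\tag{2.8}$$

$$\widehat M(\tilde h)=\tfrac14\beta_n\{5+2t_nZ_n+(t_nZ_n/\rho)^2\}\{1+o_p(1)\}.\tag{2.9}$$

*Consequently $\widehat M(\hat h^{\rm opt})/\widehat M(\hat h^{\rm cv})\to1$ in probability if and only if $\gamma_n=o(n^{1/5})$. If $\gamma_n/n^{1/5}\to\infty$, this ratio converges in distribution to a variable taking the values $1$ and $1-\rho^2$, each with probability $\frac12$.*

When $t_n\to0$, (2.8) divided by $v_n$ converges in distribution to $\{2c_2^2/(5I_2)\}\chi_1^2$. To first order, cross-validation then loses the same amount as the best deterministic bandwidth, and not four times as much, as CH (2.18) and (2.22) would imply.

### 2.6. A lower bound for all selectors

We now show that the gap between $\hat h^{\rm cv}$ and $\hat h^{\rm opt}$ cannot be closed. For independent data, bounds of this kind are due to Hall and Marron (1987b) and Hall and Johnstone (1992).

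Let $P_\theta$ be the law of the sample when $X_i=a(Y_i+\theta)$. Let $f_\theta$ be its marginal density, and let $\hat h_\theta$ minimize $\int(\hat f_h-f_\theta)^2$. Write $w_n$ for the variance of the best linear unbiased estimator of $\theta$ based on $b(X_1),\dots,b(X_n)$. With $h_0$ and $t_n$ computed at $\theta=0$, put

$$d_n(h,h')=t_n^{-1}|\lambda_2(h/h_0)-\lambda_2(h'/h_0)|.$$

For $h,h'$ near $h_0$ this is asymptotic to $5|h-h'|/(t_nh_0)$. Let $\Phi$ be the standard Normal distribution function.

**THEOREM 2.5.** *Assume* (C1)–(C3), (L), *$c_2\ne0$ and $\liminf w_n/v_n>0$. For every $x>0$ and every selector $\tilde h$, which may depend on $a$ and $\{r_i\}$ as well as on the data,*

$$\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le Cv_n^{1/2}}P_\theta\big\{d_n(\tilde h,\hat h_\theta)>x(w_n/v_n)^{1/2}\big\}\ge2\{1-\Phi(x)\}.\tag{2.10}$$

*For each $C$, uniformly in $|\theta|\le Cv_n^{1/2}$,*

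$$P_\theta\{d_n(\hat h^{\rm cv},\hat h_\theta)>x\}\to2\{1-\Phi(x)\}.\tag{2.11}$$

Thus cross-validation is rate-optimal for approximating the ISE-optimal bandwidth. For fractional ARIMA$(0,d,0)$ sequences with $0<d<\frac12$, the limit of $w_n/v_n$ exceeds 0.98 [Adenstedt (1974), Samarov and Taqqu (1988)]. The scale of the error in (2.11) is then within about one percent of the lower bound.

## 3. Technical arguments

### 3.1. Preliminaries

Constants $C$ do not depend on $n$ or $h$, and $\|\cdot\|_2$ is the $L^2$ norm of a function or a random variable.

*Joint densities.* For a $k$-tuple $\mathbf i$ of distinct integers, let $R_{\mathbf i}$ be the correlation matrix of $Y_{\mathbf i}=(Y_{i_1},\dots,Y_{i_k})$. By (C1) it is nonsingular [Brockwell and Davis (1991), Proposition 5.1.1]. In fact its least eigenvalue is bounded below by some $d_k>0$. Indeed, any sequence of ordered tuples has a subsequence along which each gap is constant or diverges, and $R_{\mathbf i}$ then converges to a block diagonal matrix with nonsingular blocks.

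Let $\mathcal R_k$ be the convex set of $k\times k$ correlation matrices with least eigenvalue at least $d_k$. For $R\in\mathcal R_k$, let $\phi_R$ be the $N(0,R)$ density and put $f_R(x)=\phi_R\{b(x_1),\dots,b(x_k)\}\prod|b'(x_j)|$. The eigenvalues of $R$ are at most $k$. So by (C2), for any monomial $\pi$ and any partial derivative $\partial$ in $x$ and the off-diagonal entries of $R$,

$$\big|\partial[\pi\{b(x_1),\dots,b(x_k)\}f_R(x)]\big|\le C\prod_j\mathcal E(x_j),\qquad \mathcal E=\exp\{-b^2/(4k)\},\tag{3.1}$$

uniformly on $\mathcal R_k$. These functions extend smoothly by zero outside the range of $a$. Also $\mathcal E\le1$, and $\int|b|^m\mathcal E<\infty$ for all $m\ge0$, by the bound on $1/|b'|$. In particular, all derivatives of $f$ and $\psi$ are bounded and integrable.

*Linear statistics.* Expansion in Hermite polynomials gives

$$\|L(g)\|_2\le\delta_n^{1/2}\|g(X_1)\|_2,\qquad \Big\|L(g)-\bar Y\int g\psi\Big\|_2\le\eta_n\|g(X_1)\|_2.\tag{3.2}$$

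Let $F_n$ and $F$ be the empirical and true distribution functions, and put

$$T_n=\{n(n-1)\}^{-1}\sum_{i\ne j}Y_iY_j=\bar Y^2+O_p(n^{-1}).$$

By (3.2) and monotonicity of $F_n$, we have $\chi_n:=\sup|F_n-F|+|T_n|=o_p(1)$.

To prove (2.1), note that $v_{2n}\le v_n\le\delta_n$, the first inequality by Minkowski's inequality. Under (L),

$$2nv_{2n}=\sum_{|i|<2n}\{1-|i|/(2n)\}r_i\ge\tfrac12\gamma_n-C,$$

so $v_n\asymp\delta_n$. Finally, $\eta_n^2=o(\delta_n)$ because $r_i\to0$ and $\gamma_n\to\infty$.

*Kernels.* For even $p\ge0$, say that $W$ has *order $p$* if it is even, bounded and compactly supported, and $\int x^jW=0$ for $0\le j<p$. Put $\nu_p(W)=\int|x|^p|W|$. Such a $W$ has a compactly supported $p$-fold antiderivative $\widetilde W$ with $\int|\widetilde W|\le\nu_p(W)$. For smooth $g$,

$$W_h*g=h^p\,\widetilde W_h*g^{(p)}.\tag{3.3}$$

For smooth $W$ we have $h\,\partial_hW_h=(W^\dagger)_h$ and $\int x^jW^\dagger=j\int x^jW$. Hence $W^\dagger-pW$ has order $p+2$ if $W$ has order $p$. The kernels $K^\dagger$ and $A$ have order 2, with second moments $2\mu_2$ and $4\mu_2$. The kernel $B$ has order 4, with fourth moment $24\mu_2^2$.

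Put $m_W(h)=\int(W_h*f)f$, $\tau_W(h)=\int(W_h*\psi)\psi$ and

$$w(x,y)=W_h(x-y)-(W_h*f)(x)-(W_h*f)(y)+m_W(h)-\tau_W(h)b(x)b(y).$$

Since $\int\psi=0$ and $\int b\psi=1$,

$$\int w(x,y)f(y)\,dy=0,\qquad\iint w(x,y)\psi(x)\psi(y)\,dx\,dy=0.\tag{3.4}$$

Let $U_W(h)$ and $Q_W(h)$ be the averages over $i\neq j$ of $W_h(X_i-X_j)$ and $w(X_i,X_j)$, respectively. Then

$$U_W(h)=m_W(h)+2L(W_h*f)+\tau_W(h)T_n+Q_W(h).\tag{3.5}$$

If $W$ has order $p$, then (3.3) and the bound $|L(g)|\le\chi_n\int|g'|$ give

$$\sup|W_h*f|+|m_W(h)|+|\tau_W(h)|\le C\nu_p(W)h^p,\qquad|L(W_h*f)|\le C\nu_p(W)h^p\chi_n.\tag{3.6}$$

### 3.2. Second-moment bounds

**LEMMA 3.1.** *If $W$ has order $p$, then for all $h>0$ and real weights $\omega_{ij}$,*

$$\Big\|\sum_{i\ne j}\omega_{ij}W_h(X_i-X_j)\Big\|_2\le C\Big\{\|W\|_2h^{-1/2}\Big(\sum\omega_{ij}^2\Big)^{1/2}+\nu_p(W)h^p\sum|\omega_{ij}|\Big\},\tag{3.7}$$

$$\|Q_W(h)\|_2\le C\{\|W\|_2n^{-1}h^{-1/2}+\nu_p(W)h^pe_n\}.\tag{3.8}$$

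*The constant depends on $W$ only through $p$.*

PROOF. Put $H=\nu_p(W)h^p$. Expand the square in (3.7). A product involving only two distinct indices has expectation at most $C\|W\|_2^2/h$, by (3.1). In any other product, each factor has a variable that does not occur in the other factor. Applying (3.3) in these two variables, and then (3.1), bounds the expectation by $CH^2$. This proves (3.7).

For (3.8), note from (3.6) that

$$|w(x,y)-W_h(x-y)|\le CH\{1+|b(x)|\}\{1+|b(y)|\}.$$

Terms of $EQ_W^2$ with two distinct indices therefore contribute at most $Cn^{-2}(\|W\|_2^2/h+H^2)$, and $n^{-2}\le e_n^2$. Terms with three or four distinct indices are values of

$$\Psi_3(R)=\int w(x_1,x_2)w(x_1,x_3)f_R,\qquad\Psi_4(R)=\int w(x_1,x_2)w(x_3,x_4)f_R.$$

By the argument just given, $\Psi_k$ and its derivatives up to order four are bounded by $CH^2$ on $\mathcal R_k$.

For $t\in[0,1]^k$, let $R(t)$ be the correlation matrix with off-diagonal entries $t_jt_lR_{jl}$. With $T={\rm diag}(t)$ we have $R(t)=TRT+{\rm Id}-T^2$, so $R(t)\in\mathcal R_k$. Setting $t_j=0$ makes the $j$th variable independent of the others.

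By (3.4), $\Psi_3\{R(t)\}=0$ when $t_2=0$. Hence $|\Psi_3(R)|\le CH^2(|R_{12}|+|R_{23}|)$, and the triples contribute at most $CH^2\delta_n/n\le CH^2e_n^2$.

Likewise $\Psi_4\{R(t)\}=0$ when any $t_j$ vanishes, so

$$\Psi_4(R)=\int_{[0,1]^4}\partial_{t_1}\partial_{t_2}\partial_{t_3}\partial_{t_4}\Psi_4\{R(t)\}\,dt.$$

Regard the off-diagonal entries of $R$ as edges on four vertices. By the chain rule, the integrand is a finite sum of terms

$$R_{\epsilon_1}\cdots R_{\epsilon_m}\,(\partial_{\epsilon_1}\cdots\partial_{\epsilon_m}\Psi_4)\{R(t)\},\qquad 2\le m\le4,$$

each multiplied by a monomial in $t$, where the edges $\epsilon_1,\dots,\epsilon_m$ cover all four vertices.

If $m=2$, the edges are disjoint. At $R={\rm Id}$ we then have $\partial_{\epsilon_1}\partial_{\epsilon_2}f_R=\prod_j\psi(x_j)$, so $\partial_{\epsilon_1}\partial_{\epsilon_2}\Psi_4({\rm Id})=0$ by (3.4). By the mean value theorem, this derivative is at most $CH^2\sum_\epsilon|R_\epsilon|$ at $R(t)$. If $m=4$, one edge can be dropped without uncovering a vertex. Therefore

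$$|\Psi_4(R)|\le CH^2\sum|R_{\epsilon_1}R_{\epsilon_2}R_{\epsilon_3}|,$$

summed over triples of edges, with repetition allowed, that cover the vertices.

Such a triple is either a spanning tree or a pair of disjoint edges with one doubled. Summed over the indices, these give at most $n^4\delta_n^3$ and $n^4\delta_n\eta_n^2$, respectively. Both are at most $2n^4e_n^2$. ∎

### 3.3. Normality and independence of the noise

Fix even, bounded, compactly supported functions $\varphi_2,\varphi_4$ such that, for $j\in\{0,2,4\}$, $\int x^j\varphi_k$ equals 1 if $j=k$ and 0 otherwise. For $W$ of order $p\in\{2,4\}$, put

$$W^\flat=\sum_{k=2,4}\Big(\int x^kW\Big)(\log n)^{-k}(\varphi_k)_{\log n},\qquad W^\sharp=W-W^\flat.$$

Then $W^\flat$ has order $p$, with $\|W^\flat\|_2\to0$ and $\nu_p(W^\flat)=O(1)$. The kernel $W^\sharp$ has order 6, with $\nu_6(W^\sharp)=O(\log^4n)$, and $\sup|W^\sharp|$, $\nu_0(W^\sharp)$ and $\nu_1(W^\sharp)$ are bounded. Define

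$$S_n(W)=\kappa^{-1}nh_0^{1/2}U_{W^\sharp}(h_0).$$

Apply (3.8) to $W^\flat$, and (3.5) and (3.6) to $W^\sharp$. This gives

$$Q_W(h_0)/\beta_n=h_0^{1/2}\{S_n(W)+o_p(1)\}+O_p(h_0^{p-4}e_n).\tag{3.9}$$

**LEMMA 3.2.** *Relation* (2.4) *holds with $S_n=(S_n(A),S_n(B))^T$.*

PROOF. Since $S_n(W)$ is linear in $W$, it suffices to treat one kernel $W$ of order 2. Write $h=h_0$ and

$$S=\kappa(1-n^{-1})S_n(W)=n^{-1}h^{1/2}\sum_{i\ne j}W^\sharp_h(X_i-X_j).$$

Let $M_k$ be the $k$th moment of $N(0,2I_0\int W^2)$. We first show that

$$E(S^kG_n)-M_kE(G_n)\to0\tag{3.10}$$

whenever $G_n$ is a polynomial in $Y_1,\dots,Y_n$ of degree at most a fixed $d$, with $\|G_n\|_2\le1$.

Each term in the expansion of $S^k$ defines a multigraph with $k$ edges on a tuple $\mathbf i$ of distinct indices. Its contribution to $E(S^kG_n)$ is

$$(n^{-1}h^{1/2})^k\int\prod_{\text{edges }(j,l)}W^\sharp_h(x_j-x_l)\,q_{\mathbf i}(x)\,dx,\qquad q_{\mathbf i}(x)=f_{R_{\mathbf i}}(x)E(G_n\mid X_{\mathbf i}=x).$$

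The function $E(G_n\mid Y_{\mathbf i})$ is a polynomial of degree at most $d$ and norm at most 1. On such polynomials the $L^2(\phi_R)$ norm is equivalent to the maximum of the absolute coefficients, uniformly in $R\in\mathcal R_{|\mathbf i|}$. So $q_{\mathbf i}$ and its derivatives satisfy the bound (3.1).

Fix an isomorphism type of multigraph. In each component that is a tree, choose a leaf and apply (3.3) with $p=6$ in that variable. This gains a factor $O(h^6\log^4n)$. Now take absolute values and choose a rooted spanning tree in each component. Bound the remaining edges by $C/h$, and integrate along the trees, retaining $\mathcal E$ only at the roots.

After summing over indices, a component with $v$ vertices and $k'$ edges contributes a factor of order at most

$$n^v(n^{-1}h^{1/2})^{k'}h^{v-1-k'}=(nh^{1/2})^{v-k'}h^{v/2-1},$$

multiplied by $h^6\log^4n$ if it is a tree. For a tree the result is $O(nh^{13/2}\log^4n)=o(1)$. For any other component $k'\ge v\ge2$, and the factor is $o(1)$ unless $v=k'=2$.

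Hence only disjoint unions of double edges survive. This proves (3.10) for odd $k$. For $k=2m$ there are $(2m-1)!!$ pairings of the factors, and two relative orientations within each pair. Taylor expansion of $q_{\mathbf i}$ gives

$$E(S^{2m}G_n)=(2m-1)!!\Big(2\int W^2\Big)^mn^{-2m}\sum_{\mathbf i}\int q_{\mathbf i}(x_1,x_1,\dots,x_m,x_m)\,dx+o(1).$$

By (3.1) and the equivalence of norms, the last integral differs from $I_0^mE(G_n)$ by at most

$$C\sum_{j<l}|r_{i_j-i_l}|+C\{{\rm var}\,E(G_n\mid Y_{\mathbf i})\}^{1/2}.$$

The first term has average $O(\delta_n)$ over $\mathbf i$.

For the second, write $Y_i=\langle y_i,N\rangle$, with $N$ standard Normal in $\mathbb R^n$, and let $\Pi_{\mathbf i}$ be the projection onto the span of $y_{i_1},\dots,y_{i_{2m}}$. The Gaussian Poincaré inequality and Jensen's inequality give

$${\rm var}\,E(G_n\mid Y_{\mathbf i})\le E|\Pi_{\mathbf i}\nabla G_n|^2\le d_{2m}^{-1}\sum_{j\le2m}E\langle y_{i_j},\nabla G_n\rangle^2,$$

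where the gradient is taken in $N$. The Gram matrix of $y_1,\dots,y_n$ has norm at most $\gamma_n$, so $\sum_{i\le n}\langle y_i,z\rangle^2\le\gamma_n|z|^2$. Also $E|\nabla G_n|^2\le d$. The variance therefore has average $O(\delta_n)$ over $\mathbf i$, and (3.10) follows.

Next let $V_n$ be polynomials with bounded degrees and second moments, and take $G_n=\exp(iV_n)$. Then $E|\nabla G_n|^2\le C$, so the Hermite expansion of $G_n$ beyond degree $D$ has squared norm at most $C/D$. All moments of $S$ are bounded, by (3.10) with $G_n=1$. Hence (3.10) holds for this $G_n$ too.

Expand $\exp(isS)$ to order $2m-1$. The expected absolute remainder has upper limit at most $s^{2m}M_{2m}/(2m)!$, which tends to zero as $m\to\infty$. This proves (2.4) for polynomial $V_n$. The general case follows from $|e^{ix}-e^{iy}|\le|x-y|$. ∎

### 3.4. Proof of Theorem 2.1

*3.4.1. Localization.* Put $\mathcal B(h)=\int(K_h*f-f)^2$. This function is continuous and positive, with limits 0 at zero and $I_0$ at infinity. For $h\ge\varepsilon$, the kernels $K_h$ and $(K*K)_h$ have supremum and total variation at most $C/\varepsilon$. Hence

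$$\sup_{h\ge\varepsilon}\{|\widehat M(h)-\mathcal B(h)|+|{\rm CV}(h)+I_0-\mathcal B(h)|\}\le C_\varepsilon\{\chi_n+(\ell+1)/n\}=o_p(1).$$

Both criteria are continuous and, since there are almost surely no ties, tend to infinity as $h\to0$. So the minimizers exist with probability tending to 1, and converge to zero in probability. Choose constants $\bar h_n\to0$, with $\bar h_n\ge2h_0$, that exceed both minimizers with probability tending to 1.

*3.4.2. The estimating equations.* Write $h=h_0u$, and define $G_2$ and $G_4$ by

$$h\widehat M'(h)=\beta_nu^2\{G_2(u)-\lambda_2(u)\},\qquad h\,{\rm CV}'(h)=\beta_nu^4\{G_4(u)-\lambda_4(u)\}.\tag{3.11}$$

The corresponding minimizer solves $\lambda_p(u)=G_p(u)$. Note that $\beta_nu^p\lambda_p(u)=\kappa/(nh)-\mu_2^2I_2h^4$.

Put $\omega_{ij}=N_\ell^{-1}1(|i-j|>\ell)-N_0^{-1}$ for $i\neq j$, and

$$D_2(h)=-n^{-1}U_A(h),\qquad D_4(h)=D_2(h)-2\sum_{i\ne j}\omega_{ij}K_h^\dagger(X_i-X_j).$$

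Direct differentiation gives

$$h\widehat M'(h)=-\frac\kappa{nh}+U_A(h)-\frac2n\sum_i(K^\dagger_h*f)(X_i)+D_2(h),$$

$$h\,{\rm CV}'(h)=-\frac\kappa{nh}+U_B(h)+D_4(h).$$

Take $(W,W^*)=(A,A-K^\dagger)$ for $p=2$, and $(W,W^*)=(B,B)$ for $p=4$. These kernels have order $p$, and by (3.5),

$$\beta_nu^pG_p(u)=\{m_B(h)-\mu_2^2I_2h^4\}+2L(W^*_h*f)+\tau_W(h)T_n+Q_W(h)+D_p(h).\tag{3.12}$$

We have $\sum|\omega_{ij}|=O(\ell/n)$ and $\sum\omega_{ij}^2=O(\ell/n^3)$. So (3.7) shows that, for $j=0,1$ and $h\le1$,

$$\|(h\partial_h)^jD_2\|_2\le Cn^{-1}(n^{-1}h^{-1/2}+h^2),$$

$$\|(h\partial_h)^jD_4\|_2\le C\{(\ell+1)/n\}^{1/2}n^{-1}h^{-1/2}+C(\ell+1)n^{-1}h^2.$$

Put $k_p(u)=\max(u^{-p-1/2},u^{-1})$. Since $n\asymp h_0^{-5}$ and $\ell=o(n^{1/2})$, it follows that, uniformly in $u\le1/h_0$,

$$\|(h\partial_h)^jD_p\|_2/(\beta_nu^p)=o(h_0^{1/2})\,k_p(u).\tag{3.13}$$

*3.4.3. Oscillation of $G_p$.* We claim that, uniformly in $0<u\le\bar h_n/h_0$,

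$$|G_p(u)-G_p(1)|\le o_p(1)\{|\lambda_p(u)|+h_0^{1/2}+h_0^{p-4}e_n\}.\tag{3.14}$$

To obtain $uG_p'(u)$, apply $h\partial_h-p$ to the right-hand side of (3.12) and divide by $\beta_nu^p$. The first term becomes $O(h^6)$ before division, by Taylor expansion. In the next three terms, the kernel is replaced by one of order $p+2$.

By (3.6), the first three terms contribute to $|uG_p'(u)|$ at most $Cu^2(h^2+\chi_n)$ if $p=2$, and at most $Ch^2(1+\chi_n)$ if $p=4$. Integrate with respect to $du/u$, and use

$$|u^2-1|\le|\lambda_2(u)|,\qquad|h^2-h_0^2|\le\bar h_n^2|\lambda_4(u)|.$$

The contribution of these terms to (3.14) is $o_p(1)|\lambda_p(u)|$.

By (3.8) and (3.13), the last two terms contribute to $|uG_p'(u)|$ at most

$$\zeta(u)\{h_0^{1/2}k_p(u)+h_0^{p-4}e_nh^2\},$$

where $\zeta\ge0$ and $E\zeta(u)^2\le C$ for $u\le1/h_0$. On taking expectations, the second part has integral $O_p(h_0^{p-4}e_n\bar h_n^2)$ over the whole range, which is permitted in (3.14).

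For the first part put $\varpi(v)=\min(1,v^{-2})$. Then $\int_0^{1/h_0}\zeta^2\varpi=O_p(1)$, and the Cauchy–Schwarz inequality gives

$$\Big|\int_1^u\zeta(v)k_p(v)\frac{dv}v\Big|\le O_p(1)\Big|\int_1^u\frac{k_p(v)^2}{v^2\varpi(v)}\,dv\Big|^{1/2}.$$

If $u<1$, the last integral is at most $u^{-2p-2}-1\le\lambda_p^2+2\lambda_p$ in absolute value. If $u>1$, it equals $1-u^{-1}\le|\lambda_p|$. The first part therefore contributes $O_p(h_0^{1/2})(|\lambda_p|+|\lambda_p|^{1/2})$. Since $h_0^{1/2}|\lambda_p|^{1/2}\le h_0^{1/4}(|\lambda_p|+h_0^{1/2})$, this proves (3.14).

*3.4.4. Completion.* Set $u=1$ in (3.12). The first term is $O(h_0^6)$. By Taylor expansion and (3.2), the sum of the second and third terms is

$$2\mu_2h_0^2\{L(f'')-J_1\bar Y^2\}\quad(p=2),\qquad\mu_2^2h_0^4\{2L(f^{(4)})+J_2\bar Y^2\}\quad(p=4),$$

with error $O_p(h_0^{p+2}\delta_n^{1/2}+h_0^p/n)$. For the last two terms use (3.9) and (3.13). Finally, $\delta_n^{1/2}\le h_0^{-2}e_n+2h_0$, as is seen by considering $\eta_n\ge h_0^2$ and $\eta_n<h_0^2$ separately. Thus

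$$\begin{aligned}G_2(1)&=h_0^{-2}\{\Theta_n+O_p(e_n)\}+h_0^{1/2}\{S_n(A)+o_p(1)\},\\ G_4(1)&=\Xi_n+O_p(e_n)+h_0^{1/2}\{S_n(B)+o_p(1)\}.\end{aligned}\tag{3.15}$$

At the minimizer, (3.14) gives

$$\lambda_p=\{1+o_p(1)\}G_p(1)+o_p(h_0^{1/2}+h_0^{p-4}e_n).$$

With (3.15) and Lemma 3.2 this proves the theorem. ∎

### 3.5. Proofs of Theorems 2.2 and 2.3

*Theorem 2.2(i).* In both cases $\sum r_i^2<\infty$. Applying the Cauchy–Schwarz inequality to the tail of $\gamma_n$ gives $\delta_n=o(n^{-1/2})$. Hence $e_n$ and $\bar Y^2$ are $o_p(n^{-1/2})$, and $\Xi_n=o_p(h_0^{1/2})$.

By Breuer and Major (1983), normalized sums of a centered, square-integrable function of Hermite rank at least $m$ are asymptotically Normal when $\sum|r_i|^m<\infty$, with variance the sum of the autocovariances. So $n^{1/2}L(f'')\to N(0,\sigma^2)$. Truncating the Hermite expansion shows that this sequence has low degree, so by (2.4) it is asymptotically independent of $S_n$. It remains to use (2.2), (2.3) and

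$$h_0^{-5/2}\Theta_n=2(\kappa I_2)^{-1/2}n^{1/2}L(f'')+o_p(1).$$

*Theorem 2.2(ii).* By (2.1) and (3.2), $h_0^{-2}\Theta_n=t_n\{Z_n+o_p(1)\}$. Also $h_0^{1/2}+h_0^{-2}e_n=o(t_n)$, since $nv_n\to\infty$. Now apply (2.2).

*Theorem 2.2(iii).* By regular variation, $\delta_n\asymp\eta_n\asymp r_n$. So $e_n=o(r_n)$ and $h_0^{5/2}=o(r_n)$. Since $c_2=0$, the difference $L(f'')-\frac12c^*n^{-1}\sum(Y_i^2-1)$ has variance at most $Cn^{-1}\sum_{|i|<n}|r_i|^3=o(r_n^2)$. The result follows from (2.2) and (2.5).

*Theorem 2.3.* We have $\Xi_n=O_p(\delta_n^{1/2})$ and $e_n\le\delta_n$. If $\delta_n=o(h_0)$, then (2.3) gives

$$5h_0^{-1/2}(\hat h^{\rm cv}/h_0-1)=-S_{n2}+o_p(1).$$

As $Z_n$ has low degree, part (i) follows from (2.4) and (2.6). Under (L), (2.1), (2.3) and (3.2) give

$$-5(\hat h^{\rm cv}/h_0-1)=h_0^{1/2}S_{n2}+2c_4\bar Y/I_2+o_p(h_0^{1/2}+v_n^{1/2}).$$

By (2.4), $(S_{n2},\bar Y/v_n^{1/2})$ converges to a pair of independent Normal variables. Since $\Sigma_{22}>0$ and $v_n\asymp\gamma_n/n$, this proves part (ii). ∎

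### 3.6. Proof of Theorem 2.4

By (2.3),

$$\hat h^{\rm cv}/h_0-1=O_p(h_0^{1/2}+v_n^{1/2})=o_p\{\min(1,t_n)\},\tag{3.16}$$

so $\hat h^{\rm cv}$ satisfies the condition on $\tilde h$. By (3.14), (3.15) and the proof of (2.6),

$$G_2(u)=t_nZ_n+o_p(1)\{t_n+|\lambda_2(u)|\}\tag{3.17}$$

uniformly in $u\le\bar h_n/h_0$.

Put $\hat u=\hat h^{\rm opt}/h_0$ and $\hat z=\lambda_2(\hat u)$. Since $1/Z_n=O_p(1)$, we have $\hat z=t_nZ_n\{1+o_p(1)\}$. By monotonicity of $\lambda_2$, $G_2(u)=\hat z\{1+o_p(1)\}$ uniformly for $u$ between $\hat u$ and 1. Hence, by (3.11),

$$\frac{\widehat M(h_0)-\widehat M(\hat h^{\rm opt})}{\beta_n}=\int_{\hat u}^1u\{G_2(u)-\lambda_2(u)\}\,du=\Delta(\hat z)+o_p(|\hat z|\,|1-\hat u^2|).$$

The asymptotic forms of $\Delta$ at $0$ and $\pm\infty$ show that $|z|\,|1-\lambda_2^{-1}(z)^2|\le C\Delta(z)$, and that $\Delta(\hat z)/\Delta(t_nZ_n)\to1$ in probability. This proves (2.8) for $\tilde h=h_0$.

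Next, by (3.5),

$$\widehat M(h)=\frac\kappa{nh}+\mathcal B(h)+2L\{(K*K-K)_h*f\}+\tau_{K*K}(h)T_n+Q_{K*K}(h)-\frac{U_{K*K}(h)}n.$$

Use (2.1), (3.2) and Lemma 3.1 with $p=0$ to obtain

$$\widehat M(h_0)=\tfrac54\beta_n+\mu_2h_0^2c_2\bar Y+J_0\bar Y^2+o_p(\beta_n+v_n).$$

Now $v_n=\beta_nt_n^2I_2/(4c_2^2)$, and $5+2z+z^2/\rho^2\ge\frac12(1+z^2)$. So this is (2.9) for $\tilde h=h_0$.

For general $\tilde h$, (3.11) and (3.17) give

$$|\widehat M(\tilde h)-\widehat M(h_0)|=O_p(\beta_nt_n)\,|\tilde h/h_0-1|=o_p\{\beta_n\min(t_n,t_n^2)\}.$$

This is negligible in both formulae, because $\Delta(z)\ge C^{-1}\min(|z|,z^2)$. The assertions about the ratio follow on dividing (2.8) by (2.9) and passing to subsequences along which $t_n$ converges in $[0,\infty]$. ∎

### 3.7. Proof of Theorem 2.5

Let $\theta=\theta_n=O(v_n^{1/2})$, and work first under $P_0$. As $\theta\to0$, $(f_\theta-f)/\theta\to\psi$ uniformly and in $L^2$, together with all derivatives. The argument of Section 3.4.1 therefore applies to $\hat h_\theta$.

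Replacing $f$ by $f_\theta$ in the definition of ISE adds to $h\widehat M'(h)$ the term

$$-\frac2n\sum_i\{K_h^\dagger*(f_\theta-f)\}(X_i)=-2\mu_2h^2\theta\{c_2+o_p(1)\},$$

uniformly in $h\le\bar h_n$. Here we used $n^{-1}\sum\psi''(X_i)\to\int\psi''f=c_2$ in probability. With $\bar b=n^{-1}\sum b(X_i)$, (3.17) now gives

$$t_n^{-1}\lambda_2(\hat h_\theta/h_0)={\rm sgn}(c_2)(\bar b-\theta)/v_n^{1/2}+o_p(1).\tag{3.18}$$

The laws $P_\theta$ form a Gaussian shift family with information $1/w_n$, and $\theta_n^2/w_n$ is bounded. So $P_{\theta_n}$ is contiguous to $P_0$, and (3.16) and (3.18) hold under $P_{\theta_n}$ too. Under that law $(\bar b-\theta_n)/v_n^{1/2}$ is standard Normal, which proves (2.11).

Given a selector $\tilde h$, define an estimator of $\theta$ by

$$\tilde\theta=\bar b-{\rm sgn}(c_2)\,v_n^{1/2}t_n^{-1}\lambda_2(\tilde h/h_0).$$

By (3.18), $d_n(\tilde h,\hat h_\theta)=|\tilde\theta-\theta|/v_n^{1/2}+o_p(1)$ under $P_{\theta_n}$.

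Fix $x'>x$ and an integer $m$, and put $\theta_j=2jx'w_n^{1/2}$ for $1\le j\le m$. Since $w_n\le v_n$, these points are $O(v_n^{1/2})$. The events $\{|\tilde\theta-\theta_j|<x'w_n^{1/2}\}$ are disjoint. The sum of their respective $P_{\theta_j}$-probabilities is therefore at most the integral of the maximum of the $m$ likelihoods. The best linear unbiased estimator is sufficient and has law $N(\theta,w_n)$, so that integral equals $1+(m-1)\{2\Phi(x')-1\}$. Hence, for some $j$,

$$P_{\theta_j}(|\tilde\theta-\theta_j|\ge x'w_n^{1/2})\ge2(1-m^{-1})\{1-\Phi(x')\}.$$

Let $n\to\infty$, then $m\to\infty$ and $x'\downarrow x$, to obtain (2.10). ∎
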